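# Robust empirical optimization matches the NP-hardness threshold for every continuous criterion of bounded concave rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing an arbitrary continuous function of the in-sample reward distribution, when the feasible set is a polytope and the rewards are concave, piecewise linear and lie in $[0,1]$. For every such criterion we determine the exact additive error below which the problem is NP-hard. This error is achieved, to within any fixed $\varepsilon>0$, by solving robust problems for a finite list of $\phi$-divergences that does not depend on the instance. In particular, unless P = NP, a criterion has a polynomial-time approximation scheme if and only if it respects second-order stochastic dominance. For the mean–variance criterion, a single modified $\chi^2$ problem matches the threshold at every level of risk aversion.

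**Keywords:** Robust empirical optimization, $\phi$-divergence, Mean–variance optimization, Stochastic dominance, Hardness of approximation

## 1. Introduction

A decision maker who cares about more than the expected reward must optimize some other feature of the reward distribution, such as its variance, its higher moments or an S-shaped utility. The resulting problem is often nonconcave even when the reward is concave in the decision. Gotoh, Kim and Lim [13] showed that worst-case optimization with a $\phi$-divergence penalty, which preserves concavity, is close to mean–variance optimization when the ambiguity parameter is small (see also [10,15,19]). This raises two questions. Which other criteria can robust optimization handle? Where it falls short, can any efficient method do better?

We answer both questions for bounded, concave, piecewise linear rewards on polytopes. We do so by (i) showing that a fixed finite list of $\phi$-divergences produces solutions that approximately dominate every feasible decision, (ii) showing that any guarantee beyond what dominance provides is NP-hard, and (iii) determining how the running time must depend on the accuracy.

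Specifically, let $U$ be any continuous function of the reward distribution. Let $\Delta(U)$ be the largest amount by which $U$ can fall when a distribution is improved in the sense of second-order stochastic dominance. We show that robust empirical optimization maximizes $U$ with additive error $\Delta(U)+\varepsilon$, and that every error below $\Delta(U)$ is NP-hard. No concavity, monotonicity or smoothness of $U$ is assumed, and there is no small parameter. Unless P = NP, the criteria with approximation schemes are therefore exactly those that respect dominance, and the model of [13] solves all of them to any fixed accuracy.

The positive result is related to the classical correspondence between undominated decisions and concave utility functions [11]. Our proof starts from the idea of Dentcheva and Ruszczyński [9] that a utility function is the multiplier of a dominance constraint. Mao and Wang [21] represent dominance-consistent risk measures as infima of convex ones. Small sets of decisions that serve many objectives are studied in [22] and, for symmetric norms, in [7,16]. What we add is a finite list of robust *models* that works in every instance, whichever optimal solution each model returns.

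Hardness is known for individual criteria such as Value-at-Risk [5]. Two-prover games were used to prove inapproximability of quadratic programming in [3,12], and we borrow from that work the encoding of strategies as points of a polytope. Exact thresholds for a family of discrete coverage objectives appear in [2]. Our reduction controls the entire reward distribution, which is why it gives exact thresholds for all continuous criteria at once. We know of no earlier classification of this kind. The hardness results concern general polytopes. On the simplex with linear rewards, sampling gives approximation schemes for many nonconcave objectives [8].

## 2. Empirical optimization

An *instance* consists of a nonempty rational polytope $X\subset\mathbb R^d$ given by inequalities, data $Y_1,\dots,Y_n$ with repetitions allowed, and rewards $f(\cdot,Y_i)$. Each reward is given as a minimum of finitely many rational affine functions and takes values in $[0,1]$ on $X$. The instance is *linear* if every reward is affine. We write $\mathbb E$ for expectation under the empirical distribution $\hat{\mathbb P}_n$, $f(x)$ for the random variable $f(x,Y)$, and $\mu_x$ for its distribution.

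Let $\mathcal P$ be the set of distributions on $[0,1]$. It is compact under the Wasserstein distance $W(\mu,\nu)$, the smallest expected absolute difference between random variables with these distributions. A distribution is *rational* if it has finitely many atoms, with rational locations and masses.

A *criterion* is a continuous function $U:\mathcal P\to\mathbb R$, and $\omega$ denotes its modulus of continuity. We would like to solve

$$\max_{x\in X}U(\mu_x).\tag{1}$$

The criterion is fixed, while $d$ and $n$ are part of the input. Algorithms are deterministic. An algorithm has *error* $\alpha$ if it always returns a feasible decision whose value is within $\alpha$ of (1). The criterion has an *approximation scheme* if, for every fixed $\varepsilon>0$, some polynomial-time algorithm has error $\varepsilon$.

At fixed accuracy no computability assumption on $U$ is needed. Rounding the locations and masses of $\mu_x$ to a fine grid leaves finitely many distributions, whose approximate values can be stored in a table.

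Let $\mathcal U$ be the compact convex set of concave, nondecreasing, 1-Lipschitz functions on $[0,1]$ that vanish at $0$. Put $I_\mu(t)=\int(t-z)^+\mu(dz)$. Every $u\in\mathcal U$ is a mixture of the functions $\min\{z,t\}=t-(t-z)^+$, $t\in[0,1]$, so

$$D(\mu,\nu):=\max_{u\in\mathcal U}\Big\{\int u\,d\nu-\int u\,d\mu\Big\}=\max_{t\in[0,1]}\{I_\mu(t)-I_\nu(t)\}\ge0 .\tag{2}$$

We say that $\mu$ *dominates* $\nu$, written $\mu\succeq\nu$, if $D(\mu,\nu)=0$. This is second-order stochastic dominance.

**Definition 1.** The *guaranteed value* of $\nu$ and the *defect* of $U$ are

$$\underline U(\nu):=\min_{\mu\succeq\nu}U(\mu),\qquad \Delta(U):=\max_{\mu\succeq\nu}\{U(\nu)-U(\mu)\},$$

where the maximum is over both distributions. The criterion is *risk averse* if $\Delta(U)=0$.

Approximate dominance can be made exact by a small change in the distribution.

**Lemma 2.1.** *If $D(\mu,\nu)\le\eta$, there is $\mu'\succeq\nu$ with $W(\mu,\mu')\le\eta$. Hence $U(\mu)\ge\underline U(\nu)-\omega(\eta)$.*

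**Proof.** If $I_\mu(1)\le\eta$, take the point mass at $1$. Otherwise choose $a\in[0,1]$ with $I_\mu(a)=\eta$, and let $\mu'$ be the distribution of $\max\{Z,a\}$ for $Z\sim\mu$. Then $W(\mu,\mu')\le\eta$ and $I_{\mu'}=(I_\mu-\eta)^+\le I_\nu$. ∎

## 3. Tractable optimization ≈ robust optimization

Call $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ *smooth* if it satisfies the hypotheses of [13, Theorem 3.2]. That is, $\phi$ is closed and convex, $\phi\ge\phi(1)=0$, $\phi(z)=+\infty$ for $z<0$, and $\phi$ is twice continuously differentiable near $1$ with $\phi''(1)>0$. The robust empirical problem with parameter $\delta>0$ is

$$\max_{x\in X}\ \min_{\mathbb Q\ll\hat{\mathbb P}_n}\Big\{\mathbb E_{\mathbb Q}[f(x,Y)]+\frac1\delta\,\mathbb E\,\phi\Big(\frac{d\mathbb Q}{d\hat{\mathbb P}_n}\Big)\Big\}.\tag{3}$$

By convex duality ([4], [13, Proposition 3.1]), the inner minimum equals

$$\max_{c}\{c+\mathbb E\,v(f(x)-c)\},\qquad v(t):=\inf_z\{zt+\phi(z)/\delta\}.\tag{4}$$

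Since $v$ is concave with $v'(0)=1$, we may restrict $c$ to $[0,1]$.

Our main result is the following.

**Theorem 3.1.** *Let $U$ be any continuous criterion, and consider the instances of Section 2.*

1. *For every $\varepsilon>0$ there is a finite list of smooth divergences, depending only on $\varepsilon$ and $\omega$, with the following property. Solving (3) with $\delta=1$ for each of them, and keeping the best solution, gives in polynomial time a decision $\hat x$ with*
$$U(\mu_{\hat x})\ge\underline U(\mu_x)-\varepsilon\quad\text{for all }x\in X.\tag{5}$$
2. *Let $\nu$ be any rational distribution and let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves $U(\mu_{\hat x})\ge\underline U(\nu)+\varepsilon$ on all instances in which some decision has reward distribution $\nu$.*
3. *Every error $\alpha>\Delta(U)$ is achievable in polynomial time. Unless P = NP, no error $\alpha<\Delta(U)$ is, and $U$ has an approximation scheme if and only if it is risk averse.*

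Parts 1 and 2 match separately for each rational target distribution, which is stronger than the worst-case statement in part 3. They follow from two propositions that do not involve $U$.

**Proposition 3.2.** *For every $\eta\in(0,1]$ there is a finite set $\Phi_\eta$ of smooth divergences with the following property. Let $X\subset\mathbb R^d$ be compact and convex, let the rewards be continuous, concave and $[0,1]$-valued, and let $x_0\in X$. Then for some $\phi\in\Phi_\eta$, every solution $x$ of (3) with $\delta=1$ satisfies $D(\mu_x,\mu_{x_0})\le4\eta$. On the instances of Section 2, these problems are solvable in polynomial time.*

**Proof.** Write $\nu=\mu_{x_0}$.

*Step 1: a utility function.* Let $q(z)=3z-z^2/2$. Its slope lies in $[1,4]$ on $[-1,2]$, and $0\le q\le5/2$ on $[0,1]$. The function

$$\Lambda(x,u)=\mathbb E\,u(f(x))-\int u\,d\nu+\eta\,\mathbb E\,q(f(x))$$

is continuous on $X\times\mathcal U$, concave in $x$ and affine in $u$. It therefore has a saddle point $(x^*,u^*)$ [25]. Now $\min_u\Lambda(x,u)=-D(\mu_x,\nu)+\eta\,\mathbb E q(f(x))$. This is nonnegative at $x_0$, and hence at $x^*$, so

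$$D(\mu_{x^*},\nu)\le5\eta/2.\tag{6}$$

Extend $u^*$ by $u^*(z)=z$ for $z<0$ and $u^*(z)=u^*(1)$ for $z>1$. Put $w=u^*+\eta q$ on $[-1,2]$. Then $w$ is $\eta$-strongly concave, its slopes lie in $[\eta,5]$, and $x^*$ maximizes $\mathbb E\,w(f(x))$.

*Step 2: a robust objective.* The function $V(s)=\max_x\mathbb E\,w(f(x)+s)$ is concave on $[-1,1]$. Let $\lambda$ be a supergradient of $V$ at $0$. Then

$$\lambda s\ge\mathbb E[w(f(x^*)+s)-w(f(x^*))].$$

By concavity, the right side is at least $w(1+s)-w(1)$ for $s>0$, and at least $w(s)-w(0)$ for $s<0$. Thus $w'_+(1)\le\lambda\le w'_-(0)$. It follows that $\lambda\in[\eta,5]$ and that $\lambda$ is a supergradient of $w$ at some $c^*\in[0,1]$. For $t\in[-1,1]$ and $c\in[0,1]$ define

$$v(t)=\frac{w(c^*+t)-w(c^*)}{\lambda},\qquad G(x,c)=c+\mathbb E\,v(f(x)-c).$$

The function $v$ is $(\eta/5)$-strongly concave. It belongs to the set $\mathcal V_\eta$ of concave, nondecreasing, $(5/\eta)$-Lipschitz functions on $[-1,1]$ with $v(0)=0$ and $v(t)\le t$. Moreover,

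$$G(x,c)\le c+\frac{V(0)+\lambda(c^*-c)-w(c^*)}{\lambda}=G(x^*,c^*).$$

*Step 3: stability.* Let $\gamma=\eta^5/2000$ and suppose that $G(x,c)\ge G(x^*,c^*)-\gamma$. Put $\xi=(f(x)-c)-(f(x^*)-c^*)$, and evaluate $G$ at the midpoint of $(x,c)$ and $(x^*,c^*)$. Concavity of $f$, together with monotonicity and strong concavity of $v$, gives

$$G(x^*,c^*)\ge G(x^*,c^*)-\frac\gamma2+\frac\eta{40}\,\mathbb E\,\xi^2 .$$

Hence $\mathbb E|\xi|\le\eta^2/10$. The definition of $G$ then gives

$$|c-c^*|\le\gamma+(5/\eta)\,\mathbb E|\xi|\le\gamma+\eta/2.$$

So $\mathbb E|f(x)-f(x^*)|\le\eta$, and (2) and (6) give $D(\mu_x,\nu)\le4\eta$.

*Step 4: a finite list.* Call $\tilde v$ *simple* if $\tilde v(0)=0$ and its derivative has the following properties:

- it is continuous, nonnegative and nonincreasing;
- it is piecewise linear with rational data, and constant on each side of $[-1,1]$;
- it equals $1$ at $0$ and has constant negative slope near $0$.

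Every $v\in\mathcal V_\eta$ is a uniform limit of simple functions on $[-1,1]$. Indeed, mixing $v'$ with a small weight of $1-t/2$ makes it positive and strictly decreasing, above $1$ for $t<0$ and below $1$ for $t>0$. Interpolating rational approximations of its values on a fine grid, with a short linear piece through $(0,1)$, then approximates $v'$ in $L^1$. Since $\mathcal V_\eta$ is compact, finitely many simple functions approximate all of its members to within $\gamma/2$.

For each of these put $\phi(z)=\sup_t\{\tilde v(t)-zt\}$, and let $\Phi_\eta$ be the resulting set. Each $\phi$ is closed, convex and nonnegative, vanishes at $1$, is infinite for $z<0$, and is a strictly convex quadratic near $1$. By biconjugacy, (4) holds with $\tilde v$ and $\delta=1$.

If $\tilde v$ is within $\gamma/2$ of $v$, then any solution $x$ of (3), paired with its optimal $c$, is $\gamma$-optimal for $G$. Step 3 gives the required bound. Finally, $\tilde v$ is nondecreasing, concave and piecewise quadratic. On the instances of Section 2, maximizing (4) over $x$ is therefore a convex quadratic program of polynomial size, which is solvable in polynomial time [18]. ∎

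We now show that an efficient algorithm which aims at one distribution can be forced to accept, approximately, any distribution that dominates it.

**Proposition 3.3.** *Fix a rational distribution $\nu$, any $\mu\succeq\nu$, and $\eta>0$. It is NP-hard to distinguish between the following instances.*

- *Yes: $\mu_x=\nu$ for some $x\in X$.*
- *No: $W(\mu_x,\mu)\le\eta$ for every $x\in X$.*

*If $\mu$ and $\nu$ have the same mean, this holds for linear instances.*

**Proof.** We reduce from Label Cover. Its input is a bipartite graph with a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $e=(a,b)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(a))=\ell(b)$. For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish inputs where some labeling satisfies every edge from inputs where every labeling satisfies at most a fraction $\gamma$ [1,23]. We take $\gamma=\eta^2/9$.

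*Step 1: a finite coupling.* By Strassen's theorem [24, Theorem 4.A.5], there are random variables $Z\sim\nu$ and $Z'\sim\mu$ such that the conditional mean of $Z$ given $Z'$ is at most $Z'$. Equality holds when the means of $\mu$ and $\nu$ agree.

Partition $[0,1]$ into short intervals with rational endpoints, and let $J$ index the interval containing $Z'$. Perturb the positive joint probabilities of $(J,Z)$ slightly, so that they become rational while $Z$ keeps the distribution $\nu$.

Let $M_j$ be the conditional mean of $Z$ given $J=j$. Before the perturbation, $M_j$ is at most the right endpoint of interval $j$, and lies in that interval when the means agree. Put $T_j=M_j$ when the means agree. Otherwise let $T_j$ be the larger of $M_j$ and the left endpoint. Then $M_j\le T_j\le1$, and both numbers are rational. If the intervals and the perturbation are small enough, the distribution of $T_J$ is within $\eta/2$ of $\mu$. These objects do not depend on the Label Cover input.

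*Step 2: the instance.* A decision assigns a probability vector $x_a\in\mathbb R^R$ to each vertex $a$, subject to

$$x_b(s)=\sum_{r:\,\pi_e(r)=s}x_a(r)\quad\text{for every edge }e=(a,b)\text{ and label }s.\tag{7}$$

If this polytope is empty, no labeling satisfies every edge. In that case we output a one-point instance whose reward is distributed as $T_J$.

Otherwise, generate $Y=(e,J,Z_1,\dots,Z_R)$ as follows. The edge $e=(a,b)$ is uniform and independent of the rest. The index $J$ is as in Step 1. Given $J$, the variables $Z_s$ are independent, each with the conditional distribution of $Z$. All probabilities other than that of the edge are fixed rationals. Hence the law of $Y$ is the empirical distribution of a data set whose size is a constant times the number of edges. The reward is

$$f(x,Y)=\min\Big\{1,\ \sum_s x_b(s)Z_s+(T_J-M_J)\big(1-\max_s x_b(s)\big)\Big\}.\tag{8}$$

It lies in $[0,1]$ and is a minimum of $R+1$ affine functions. When the means agree it reduces to the linear function $\sum_sx_b(s)Z_s$.

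*Step 3: the two cases.* If $\ell$ satisfies every edge, its indicator vectors satisfy (7). The reward is then $Z_{\ell(b)}$, which has distribution $\nu$.

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges, and let $x$ be feasible. Draw the label of each vertex $a$ independently from $x_a$. By (7), edge $(a,b)$ is satisfied with probability $\|x_b\|_2^2$, so $\mathbb E\|x_b\|_2^2\le\gamma$. From (8),

$$|f(x,Y)-T_J|\le\Big|\sum_sx_b(s)(Z_s-M_J)\Big|+\max_sx_b(s).$$

Given $(e,J)$, the sum has mean zero and variance at most $\|x_b\|_2^2/4$. Therefore

$$\mathbb E|f(x,Y)-T_J|\le\tfrac32\,\mathbb E\|x_b\|_2\le\tfrac32\sqrt\gamma=\eta/2,$$

and $W(\mu_x,\mu)\le\eta$. ∎

**Proof of Theorem 3.1.** For part 1, choose $\eta$ with $\omega(4\eta)\le\varepsilon/2$, solve (3) for each $\phi\in\Phi_\eta$, and compare the values of $U$ to accuracy $\varepsilon/4$. Proposition 3.2 and Lemma 2.1 give (5).

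For part 2, choose $\mu\succeq\nu$ with $U(\mu)=\underline U(\nu)$, and choose $\eta$ with $\omega(\eta)\le\varepsilon/2$. On the Yes instances of Proposition 3.3, the supposed algorithm returns a decision of value at least $U(\mu)+\varepsilon$. On the No instances, every decision has value at most $U(\mu)+\varepsilon/2$. Checking its output for feasibility and evaluating it to accuracy $\varepsilon/8$ would distinguish the two cases.

The first claim of part 3 follows from (5), because $\underline U\ge U-\Delta(U)$. If $\alpha<\Delta(U)$, choose $\mu\succeq\nu$ with $U(\nu)-\alpha>U(\mu)$. Replacing $\nu$ by a nearby rational distribution that is stochastically smaller preserves both properties. An algorithm with error $\alpha$ then contradicts part 2. ∎

In summary, the choice of $\phi$ enters the first-order expansion of [13] only through $\phi''(1)$. Beyond that order, it is rich enough to match the best polynomial-time guarantee for every continuous criterion.

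### Generalizations

We give the corresponding thresholds for linear rewards and for unbounded costs. Both are proved in the Appendix.

*Linear rewards*

Define $\underline U_{=}$ and $\Delta_=(U)$ as in Definition 1, using only pairs $\mu\succeq\nu$ with equal means.

**Proposition 3.4.** *On linear instances, Theorem 3.1 holds with $\underline U_=$ and $\Delta_=(U)$, except that the algorithm in part 1 solves a fixed number of linear programs in place of (3). Unless P = NP, a continuous criterion has an approximation scheme on linear instances if and only if no mean-preserving spread increases it.*

*Unbounded costs*

Suppose now that each data point has a nonnegative cost on $X$, given as a maximum of rational affine functions, with no prescribed upper bound. We minimize a function $\rho$ of the cost distribution. Let $\Gamma(\rho)\in[1,\infty]$ be the supremum of $\rho(\mu)/\rho(\nu)$ over compactly supported distributions on $[0,\infty)$ such that $\rho(\nu)>0$ and $\int\psi\,d\mu\le\int\psi\,d\nu$ for all convex nondecreasing $\psi$.

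**Proposition 3.5.** *Suppose that $\rho$ is positively homogeneous, positive except at the zero cost, continuous on $\mathcal P$, and computable to any fixed relative accuracy in polynomial time. Then every approximation ratio above $\Gamma(\rho)$ is achievable in polynomial time. Unless P = NP, no ratio below $\Gamma(\rho)$ is.*

## 4. Running time

The list in Proposition 3.2 becomes very long as the accuracy increases. We now determine how much of this growth is necessary. Call $U$ *efficient* if it can be evaluated to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The proofs for this section are in the Appendix.

**Theorem 4.1.**

1. *If $U$ is efficient and $K$-Lipschitz in $W$, then (5) can be achieved in time $2^{O(\sqrt{K/\varepsilon})}$ times a polynomial in the input size and $1/\varepsilon$.*
2. *Assume the Exponential Time Hypothesis [17], so that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. Then there is an efficient, 1-Lipschitz, risk-averse criterion for which error $\varepsilon$ cannot be achieved in time $2^{o(1/\sqrt\varepsilon)}$ times a polynomial in the input size, even on linear instances.*

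The exponential factor disappears for criteria that depend on finitely many moments. These include the mean–variance–skewness–kurtosis objective of [13, Proposition 3.3].

**Theorem 4.2.** *Fix $k$, and let $U$ be an efficient criterion that is a Lipschitz function of the first $k$ moments. Then error $\Delta(U)+\varepsilon$ can be achieved in time polynomial in the input size and $1/\varepsilon$.*

Such a criterion therefore either has a fully polynomial approximation scheme or is NP-hard to optimize within some constant error.

## 5. Mean and variance of the reward

We return to the criterion $U_\delta=\text{mean}-\frac\delta2\,\text{variance}$, now for every real $\delta$.

**Theorem 5.1.** *For rewards in $[0,1]$,*

$$\Delta(U_\delta)=\begin{cases}|\delta|/8,&\delta<0,\\[2pt]0,&0\le\delta\le1,\\[2pt]\displaystyle\max_{1/\delta\le r\le1}\frac{(1-r)(\delta r-1)^2}{2\delta r},&\delta>1.\end{cases}\tag{9}$$

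*For $\delta>0$, every solution of (3) with $\phi(z)=(z-1)^2/2$, $z\ge0$, and the same $\delta$ has error at most $\Delta(U_\delta)$. For $\delta\le0$, so does every maximizer of the mean. Unless P = NP, no polynomial-time algorithm has a smaller error.*

This robust objective is the monotone mean–variance functional of Maccheroni et al. [20]. Its constrained version was proposed as a convex surrogate for variance regularization in [10]. Theorem 5.1 shows that the penalized model has the best possible worst-case error, including at values of $\delta$ where it is far from the mean–variance objective. The proof is in the Appendix.

## 6. Examples

*Optimistic optimization.* Best-case versions of (3) were proposed in [14]. Their objectives are at least the mean, with equality at point masses. For any continuous $U$ with these two properties, $\underline U(\nu)$ is the mean of $\nu$. Indeed, dominance cannot lower the mean, and the point mass at the mean dominates $\nu$. Ordinary empirical optimization thus achieves (5) with $\varepsilon=0$, and it is NP-hard to guarantee more, even on linear instances.

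*Nonconcave utility.* Let $U(\mu)=\int u\,d\mu$ with $u$ continuous, and let $\hat u$ be the smallest concave nondecreasing majorant of $u$. If $\mu\succeq\nu$, then $\int u\,d\nu\le\int\hat u\,d\mu$. Also, $\hat u(z)$ is the maximum of $\int u\,d\nu$ over distributions with mean at most $z$, all of which are dominated by the point mass at $z$. Hence

$$\Delta(U)=\max_{z\in[0,1]}\{\hat u(z)-u(z)\}.$$

Replacing $u$ by $\hat u$ has at most this error, so concavification is optimal unless P = NP.

*Skewness.* Consider linear instances and the criterion

$$\text{mean}-a\cdot\text{variance}+b\cdot\text{third central moment}.$$

For a fixed mean $m$, this is $m+\int\psi(z-m)\,\mu(dz)$ with $\psi(t)=-at^2+bt^3$. If $a\ge3|b|$, then $\psi$ is concave on $[-1,1]$ and $\Delta_=(U)=0$. Otherwise $\psi''(z-m)>0$ for some $z,m\in(0,1)$. Taking a distribution with mean $m$ and splitting an atom at $z$ then increases the criterion. Unless P = NP, there is an approximation scheme exactly when $a\ge3|b|$.

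## 7. Conclusions

For bounded, concave, piecewise linear rewards on polytopes, and assuming P ≠ NP, second-order stochastic dominance determines how well each continuous criterion can be optimized. A finite list of $\phi$-divergence problems approximately dominates every decision, and any stronger guarantee is NP-hard. This gives a computational reason to use robust empirical optimization that does not depend on model misspecification or on a small ambiguity parameter. We have not determined the thresholds for special feasible sets, such as boxes, or for integer decisions.

## Appendix A. Proofs

The following lemma is a constructive form of Bronshtein's entropy bound for convex functions [6], and uses the same idea of smoothing before discretizing.

**Lemma A.1.** *For every instance and integer $m\ge1$, one can list $16^m$ subsets of $X$, each described by a linear program of size polynomial in $m$ and the input size, with the following property. Every $x\in X$ lies in a listed set all of whose points $x'$ satisfy $D(\mu_{x'},\mu_x)\le2/m^2$.*

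**Proof.** Define the Moreau envelope

$$e_\mu(\theta)=\min_r\{I_\mu(\theta-r)+r^2/2\}.$$

The minimizer is characterized by $r\in\partial I_\mu(\theta-r)$, so it lies in $[0,1]$. The function $e_\mu$ is convex, has a 1-Lipschitz derivative, and vanishes for $\theta\le0$.

Let $t\in[0,1]$ attain the maximum in (2). Since $I_\mu-I_\nu$ is constant on each side of $[0,1]$, this is a maximum over $\mathbb R$. Any $p\in\partial I_\mu(t)$ therefore also lies in $\partial I_\nu(t)$, which gives

$$e_\mu(t+p)-e_\nu(t+p)=D(\mu,\nu),\qquad t+p\in[0,2].$$

The second derivative of $e_\mu-e_\nu$ lies in $[-1,1]$ almost everywhere, so

$$D(\mu,\nu)\le\max_{0\le k\le2m}\{e_\mu(k/m)-e_\nu(k/m)\}+\frac1{8m^2}.\tag{10}$$

Let $h(r)=\max_{0\le j\le m}\{jr/m-j^2/(2m^2)\}$. On $[0,1]$ we have $0\le r^2/2-h(r)\le1/(8m^2)$. There are $16^m$ integer sequences $a_{-1}=a_0=0,a_1,\dots,a_{2m}$ with second differences in $\{-1,0,1,2\}$. For each one, list the set of $x'\in X$ for which there are $r_k\in[0,1]$ with

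$$\mathbb E\big(k/m-r_k-f(x')\big)^++h(r_k)\le a_k/m^2,\qquad k=0,\dots,2m.$$

These constraints are convex and piecewise linear.

Given $x$, take $a_k=\lceil m^2e_{\mu_x}(k/m)\rceil$. Before rounding, the second differences lie in $[0,1]$, so this sequence is on the list. Its set contains $x$. Every $x'$ in it satisfies $e_{\mu_{x'}}(k/m)\le e_{\mu_x}(k/m)+9/(8m^2)$ for all $k$. Now apply (10). ∎

**Proof of Proposition 3.4.** We first record a truncation fact. Suppose $\mu\succeq\nu$, and let $\bar\mu\ge\bar\nu$ be the means. Choose $b$ with $\int\min\{z,b\}\,d\mu=\bar\nu$, and let $\mu''$ be the image of $\mu$ under $z\mapsto\min\{z,b\}$. Then

$$\int\min\{z,t\}\,d\mu''=\min\Big\{\int\min\{z,t\}\,d\mu,\ \bar\nu\Big\}\ge\int\min\{z,t\}\,d\nu .$$

Thus $\mu''\succeq\nu$, their means agree, and $W(\mu,\mu'')\le\bar\mu-\bar\nu$.

On a linear instance the mean reward is affine in $x$. Cut each set of Lemma A.1 into $m^2$ slabs, on each of which the mean varies by at most $1/m^2$, and find a point in every nonempty piece. Put $\eta=2/m^2$. For every $x$, one of these points $x'$ has $D(\mu_{x'},\mu_x)\le\eta$ and a mean within $\eta$ of that of $x$. Lemma 2.1 followed by truncation gives $U(\mu_{x'})\ge\underline U_=(\mu_x)-\omega(3\eta)$. This proves part 1.

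Parts 2 and 3 follow as before from the linear case of Proposition 3.3. In part 3, after replacing $\nu$ by a nearby smaller rational distribution, truncate $\mu$ to restore equality of the means. ∎

**Proof of Proposition 3.5.** We use the enumeration method of [7]. Let $S_k(x)$ be the sum of the $k$ largest costs, which is convex and has a linear programming representation of polynomial size. For an optimal $x^*$ put $A_k=S_k(x^*)/k$. This sequence is nonincreasing and lies in $[A_1/n,A_1]$. The case $A_1=0$ is solved by minimizing $S_1$, so assume $A_1>0$.

Use the checkpoints $k_j=\min\{n,\lceil(1+\varepsilon)^j\rceil\}$. For every $k\le n$, some checkpoint lies in $[k,(1+\varepsilon)k]$. Round $A_{k_j}/A_1$ up to an integer power $b_j$ of $1+\varepsilon$. The sequence $(b_j)$ is monotone, with $O(\varepsilon^{-1}\log n)$ terms and as many possible values. Hence all $n^{O(1/\varepsilon)}$ possibilities can be tried.

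For each one, minimize $t$ subject to $x\in X$ and $S_{k_j}(x)\le tk_jb_j$ for all $j$. For the correct sequence the optimal $t$ is at most $A_1$. The solution therefore satisfies

$$S_k(x)\le(1+\varepsilon)^2S_k(x^*)\quad\text{for all }k.$$

This is weak majorization, which implies the corresponding inequality for the average of every convex nondecreasing function. So the value of $\rho$ at $x$ is at most $(1+\varepsilon)^2\Gamma(\rho)$ times the optimum. We return the best candidate.

Conversely, let $1\le\alpha<\Gamma(\rho)$, and choose a pair in the definition of $\Gamma(\rho)$ with $\rho(\mu)>\alpha\rho(\nu)$. By homogeneity, we may assume that both are supported on $[0,1]$. By continuity, we may replace $\nu$ by a nearby, stochastically larger rational distribution. Apply Proposition 3.3 to their images under $z\mapsto1-z$, and use the costs $1-f$. For small $\eta$, an algorithm with ratio $\alpha$ distinguishes Yes from No instances. ∎

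**Proof of Theorem 4.1.** For part 1, take $m=\lceil2\sqrt{K/\varepsilon}\rceil$ in Lemma A.1. Find a point in each nonempty set, and compare their values to accuracy $\varepsilon/4$. Lemma 2.1 gives (5).

For part 2, let $B_\mu(t)=t^2/2-I_\mu(t)$ and $c_{k,j}=(j-\frac12)2^{-k}$ for $1\le j\le2^k$. Define

$$U_k(\mu)=\min\Big\{\frac{4^{-k}}8,\ \min_{1\le i\le2^{k-1}}\max\{B_\mu(c_{k,2i-1}),B_\mu(c_{k,2i})\}\Big\},\qquad U=\max\Big\{0,\ \sup_{k\ge1}U_k\Big\}.$$

Each $B_\mu(t)$ is 1-Lipschitz in $\mu$ and nondecreasing under dominance, so the same holds for $U$. Levels with $4^{-k}<\varepsilon$ can be ignored when evaluating $U$ to accuracy $\varepsilon$, so $U$ is efficient.

Take a 3-SAT formula with three literals per clause, padded to $2^{k-1}$ variables. Let $X\subset[0,1]^{2^{k-1}}$ be its linear relaxation, in which the literals of each clause sum to at least $1$. This set contains the center of the cube. Put $h=2^{-k}$, $y_{2i-1}=x_i$ and $y_{2i}=1-x_i$, and use the $2^{k+1}$ linear rewards $c_{k,j}\pm hy_j/2$.

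The pair of rewards in cell $[(j-1)h,jh]$ has the same mass and mean as the uniform distribution on $[0,1]$ has in that cell. The uniform distribution has $I(t)=t^2/2$. Hence $B_{\mu_x}$ vanishes at multiples of $h$, and $B_{\mu_x}(c_{k,j})=h^2(1-2y_j)/8$. It follows that $U_l(\mu_x)=0$ for $l<k$, that $U_l(\mu_x)\le h^2/32$ for $l>k$, and that

$$U_k(\mu_x)=\frac{h^2}8\min_i|1-2x_i| .$$

If the formula is satisfiable, the optimum is $h^2/8$. Any decision with error at most $\varepsilon=h^2/16$ then has every $x_i$ within $1/4$ of $\{0,1\}$. Each clause has a literal of value at least $1/3$, so rounding satisfies the formula. Since $1/\sqrt\varepsilon$ is linear in the number of variables, the claim follows. ∎

**Proof of Theorem 4.2.** For an integer $N$, introduce variables $p_{ij}\ge0$, for $1\le i\le n$ and $0\le j\le N$, subject to

$$x\in X,\qquad \sum_jp_{ij}=1,\qquad\sum_j\frac jN\,p_{ij}\le f(x,Y_i).$$

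These constraints are polyhedral. Let $\nu_p$ place mass $n^{-1}\sum_ip_{ij}$ at $j/N$. Jensen's inequality gives $\mu_x\succeq\nu_p$, and the moments of $\nu_p$ are linear in $p$.

Divide $[0,1]^k$ into $N^k$ cubes of side $1/N$. For each cube, find a feasible $(x,p)$ whose moment vector lies in that cube, if one exists. Keep the pair with the largest $U(\nu_p)$, evaluated to accuracy $1/N$.

Rounding the rewards of an optimal decision down to the grid gives a feasible pair, and changes each moment by at most $k/N$. The retained pair therefore has $U(\nu_p)\ge\max_{x'}U(\mu_{x'})-O(1/N)$. Finally, $U(\mu_x)\ge U(\nu_p)-\Delta(U)$. Take $N$ of order $1/\varepsilon$. ∎

**Proof of Theorem 5.1.** In this proof, $\mathbb E$ and $\mathbb V$ denote the mean and variance for an arbitrary reward $Z\in[0,1]$.

For $\delta\le0$, the criterion exceeds the mean by an amount between $0$ and $|\delta|/8$. This bounds both the defect and the error of a maximizer of the mean. The defect is attained by the fair Bernoulli distribution and the point mass at $1/2$.

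Let $\delta>0$, and let $g$ be the robust objective (4). Here

$$v(t)=t-\tfrac\delta2t^2+\tfrac\delta2\big((t-1/\delta)^+\big)^2.$$

This function is concave and nondecreasing, so $g$ is risk averse. Take the optimal $c$, and put $a=c+1/\delta$ and $T=(Z-a)^+$. The first-order condition is $\mathbb E(a-Z)^+=1/\delta$. It implies $a\ge1/\delta$ and $\mathbb E(Z-c)=\mathbb ET$. Substituting in (4) gives

$$g=U_\delta+\tfrac\delta2\,\mathbb V[T].$$

If $a\ge1$, and in particular if $\delta\le1$, then $T=0$. Otherwise put $r=1-\mathbb ET/(1-a)$. Since $0\le T\le1-a$, we have $r\ge\mathbb P(Z\le a)$ and $\mathbb V[T]\le(1-a)^2r(1-r)$. Also $1/\delta\le a\,\mathbb P(Z\le a)\le ar$. Hence $r\in[1/\delta,1]$ and

$$0\le g-U_\delta\le\frac\delta2\Big(1-\frac1{\delta r}\Big)^2r(1-r)=\frac{(1-r)(\delta r-1)^2}{2\delta r}.$$

Let $\kappa$ be the right side of (9), so that $U_\delta\le g\le U_\delta+\kappa$. A maximizer of $g$ then has error at most $\kappa$. Moreover, $\mu\succeq\nu$ implies

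$$U_\delta(\nu)\le g(\nu)\le g(\mu)\le U_\delta(\mu)+\kappa,$$

so $\Delta(U_\delta)\le\kappa$.

For the reverse inequality when $\delta>1$, fix $r\in[1/\delta,1]$ and let $Z$ be Bernoulli with $\mathbb P(Z=0)=r$. Then $Z$ dominates $Z/(\delta r)$, yet the value of $U_\delta$ at $Z/(\delta r)$ is larger by exactly $(1-r)(\delta r-1)^2/(2\delta r)$. This proves (9). The last claim follows from Theorem 3.1. ∎
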